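# A Short Proof of Corrected Second-Order Optimality Conditions under Asymptotic Cones

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short, self-contained proof of the second-order necessary and sufficient optimality conditions of Thuy and Toan. They concern finite-dimensional problems with a $C^{1,1}$ objective and constraints $H(z)=0$, $F(z)\in D$, where $D$ is closed and convex. We assume that $H$ and $F$ are twice Gâteaux differentiable, with first derivatives continuous at the reference point. The necessary conditions, which also assume Robinson's regularity condition, come from one penalized minimization centred on a critical ray. No error bound, implicit function theorem or calculus of tangent sets is used. The printed statements need two corrections: a parenthesis must be moved, and we add the continuity of $\nabla F$ at the reference point. Examples show that both theorems fail if either correction is left out.

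**Mathematics Subject Classification.** 49J52, 49K21, 90C30, 90C46.

**Keywords.** Second-order optimality conditions, Asymptotic tangent cone, Symmetric second-order subdifferential, Penalty method.

## 1. Introduction

Second-order conditions in constrained optimization must account for the curvature of both the objective and the feasible set; see, e.g., [2, 4, 15]. Cominetti [4] computed second-order tangent sets by means of metric regularity. Penot [15] introduced the asymptotic second-order tangent cone, which Jiménez and Novo [10] used in vector optimization. Huy and Tuyen [8] treated $C^{1,1}$ objectives under a geometric constraint through the symmetric second-order subdifferential. Thuy and Toan [17, Theorems 3.1 and 3.4] extended their conditions to the problem

$$(P)\qquad \text{minimize } f(z)\quad\text{subject to}\quad H(z)=0,\quad F(z)\in D.$$

The proof of necessity in [17] constructs feasible sequences. It uses Lyusternik's theorem, an error bound of Kien and Nhu [11], formulas for three kinds of tangent sets, and the nonsmooth Taylor formula of [8]. The shortest alternative that we can assemble from the literature has the same structure. Robinson's stability theorem [16] gives an error bound, the error bound gives chain rules for the tangent sets (see [4] and [14, Proposition 2.7] for $C^2$ data), and one then applies [8]. The related necessary conditions in [1, 7] rest on metric subregularity or on a theorem of Lyusternik type.

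In this paper we dispense with constructing feasible sequences. One minimization gives a Lagrangian inequality at the point $z_0+tv$, whether or not that point is feasible. All the necessary conditions follow from this inequality. The data are expanded only along a straight line, and regularity serves only to show that one multiplier is nonzero. Every auxiliary result is proved from compactness, Fermat's rule and the mean value theorems of calculus.

The ingredients have precedents. Obtaining multipliers by penalization is the method of McShane [12]. Lowering the objective level and adding a small multiple of a norm follows Ekeland [5] and Clarke [3]. Lagrangian inequalities with approximate multipliers go back to Levitin, Milyutin and Osmolovskii (see Ioffe [9]), and Gfrerer [6] used variational arguments along a fixed direction. Our contribution is the direct proof of such an inequality in Lemma 2.2 and its use in place of the tangent calculus. The proof of sufficiency condenses the argument of [10, 15].

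The two theorems of [17] are false as printed, so we prove them with the following corrections.

1. The printed condition $\nabla F(z_0)w\in T^2\big(D;F(z_0),\nabla F(z_0)v-\nabla^2F(z_0)vv\big)$ has a misplaced parenthesis. As in the chain rule of [4], it should read
$$\nabla F(z_0)w\in T^2\big(D;F(z_0),\nabla F(z_0)v\big)-\nabla^2F(z_0)vv.$$
2. We assume that $\nabla F$ is continuous at $z_0$, as [17] does for $\nabla H$. This is automatic if $F$ is twice Fréchet differentiable at $z_0$. Gâteaux derivatives alone do not justify the Taylor expansion of $F$ along curves that is used in [17].

No other hypothesis is added, and several are removed (Remarks 3.2 and 3.5).

Section 2 contains the definitions and two lemmas. The necessary and the sufficient conditions are Theorems 3.1 and 3.4 in Section 3. Section 4 gives the counterexamples and an application to discrete optimal control.

## 2. Preliminaries and Auxiliary Results

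### 2.1. Preliminaries

Let $Z,E,Y$ be finite-dimensional Euclidean spaces and let $D\subset Y$ be closed and convex. Let $f:Z\to\mathbb R$, $H:Z\to E$ and $F:Z\to Y$, and let $z_0$ be feasible for $(P)$. Throughout Sections 2 and 3 we assume:

**(S)** Near $z_0$, the function $f$ is differentiable with Lipschitz gradient, and $H,F$ are Gâteaux differentiable. The maps $\nabla H(\cdot)$ and $\nabla F(\cdot)$ are continuous at $z_0$ and Gâteaux differentiable at $z_0$.

A derivative written without an argument is evaluated at $z_0$.

For $\bar y\in D$ and $d\in Y$, the *tangent cone*, the *second-order tangent set* and the *asymptotic second-order tangent cone* are

$$
\begin{aligned}
T(D;\bar y)&=\{y:\exists\, t_k\to0^+,\ y_k\to y,\ \ \bar y+t_ky_k\in D\},\\
T^2(D;\bar y,d)&=\{y:\exists\, t_k\to0^+,\ y_k\to y,\ \ \bar y+t_kd+\tfrac12t_k^2y_k\in D\},\\
T''(D;\bar y,d)&=\{y:\exists\, t_k,r_k\to0^+,\ t_k/r_k\to0,\ y_k\to y,\ \ \bar y+t_kd+\tfrac12t_kr_ky_k\in D\}.
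\end{aligned}
$$

A vector $p$ is a *Fréchet subgradient* of a locally Lipschitz function $g$ at $z$ if $g(z+h)\ge g(z)+\langle p,h\rangle+o(\|h\|)$. The *Mordukhovich subdifferential* $\partial g(z_0)$ consists of the limits of Fréchet subgradients at points tending to $z_0$; see [13]. The *symmetric second-order subdifferential* [8] is

$$\partial_S^2f(z_0)(v)=\partial g(z_0)\cup\big(-\partial(-g)(z_0)\big),\qquad g(z)=\langle\nabla f(z)-\nabla f(z_0),v\rangle. \tag{1}$$

The optimality conditions involve the sets

$$
\begin{aligned}
K&=\{v:\nabla Hv=0,\ \ \nabla Fv\in T(D;F(z_0))\},\\
U(v)&=\{u:\nabla Hu=0,\ \ \nabla Fu\in T''(D;F(z_0),\nabla Fv)\},\\
W(v)&=\{w:\nabla Hw+\nabla^2Hvv=0,\ \ \nabla Fw+\nabla^2Fvv\in T^2(D;F(z_0),\nabla Fv)\}.
\end{aligned}
$$

A direction $v$ is *critical* if $v\in K$ and $\langle\nabla f,v\rangle=0$. Robinson's regularity condition reads:

**(R)** $\nabla H$ is surjective and $\nabla F(\ker\nabla H)-\operatorname{cone}(D-F(z_0))=Y$.

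In [17], $\nabla H$ is assumed surjective, and the equality is required with $\ker\nabla H$ replaced by $T(H^{-1}(0);z)$, for every $z\in H^{-1}(0)$ near $z_0$. This implies (R): take $z=z_0$ and note that $T(H^{-1}(0);z_0)\subset\ker\nabla H$, by (2) below.

### 2.2. Auxiliary Results

In the lemmas and in all proofs we translate the data so that $z_0=0$, $f(0)=0$ and $F(0)=0\in D$. Put

$$G=(f,H,F),\qquad A=\nabla G(0),\qquad C=(-\infty,0]\times\{0\}\times D.$$

Since $\nabla G(\cdot)$ is continuous at $0$, the mean value inequality shows that $G$ is Lipschitz near $0$ and that

$$G(z)-G(z')=A(z-z')+o(\|z-z'\|)\qquad\text{as } z,z'\to0. \tag{2}$$

The first lemma expands $G$ along a line. It replaces the Taylor formula of [8], and its proof is the usual penalization argument for nonsmooth mean value inequalities (cf. [13, Section 3.2]).

**Lemma 2.1.** *For each $v\in Z$ there are $z_-^*,z_+^*\in\partial_S^2f(0)(v)$ with the following property. Every sequence $t_k\to0^+$ has a subsequence along which*

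$$G(t_kv)=t_kAv+\tfrac12t_k^2q+o(t_k^2),\qquad q=(\alpha,\nabla^2Hvv,\nabla^2Fvv), \tag{3}$$

*for some number $\alpha$ with $\langle z_-^*,v\rangle\le\alpha\le\langle z_+^*,v\rangle$.*

*Proof.* For each scalar component $\varphi$ of $G$ and small $t>0$, Cauchy's mean value theorem gives $s\in(0,t)$ with

$$\frac{\varphi(tv)-t\nabla\varphi(0)v}{t^2/2}=\frac{\nabla\varphi(sv)v-\nabla\varphi(0)v}{s}.$$

For the components of $H$ and $F$, the right side tends to $\nabla^2\varphi(0)vv$. For $f$ it equals $\beta(s):=g(sv)/s$, with $g$ as in (1). This is bounded, because $g$ has a Lipschitz constant $\ell$ near $0$. It therefore suffices to find $z_+^*\in\partial g(0)$ with $\langle z_+^*,v\rangle\ge\limsup_{s\to0^+}\beta(s)$. The same argument for $-g$ then gives $z_-^*$.

For small $s>0$, minimize

$$\psi(z,\tau)=g(z)-(\beta(s)-s)\tau+s^{-3}\|z-\tau v\|^2\qquad\text{over }\ \|z\|\le\sqrt s,\ \ 0\le\tau\le s.$$

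We have $\psi(0,0)=0$. If $\|z\|=\sqrt s$, the last term is at least $1/(4s^2)$ and the others are bounded, so $\psi>0$. If $\tau=s$, then with $\delta=\|z-sv\|$,

$$\psi\ge s^2-\ell\delta+s^{-3}\delta^2\ge s^2-\ell^2s^3/4>0.$$

Hence a minimizer $(z,\tau)$ has $\|z\|<\sqrt s$ and $\tau<s$. Varying $z$ shows that $p_s=2s^{-3}(\tau v-z)$ is a Fréchet subgradient of $g$ at $z$, so $\|p_s\|\le\ell$. Increasing $\tau$ shows that $\langle p_s,v\rangle\ge\beta(s)-s$. Take for $z_+^*$ a cluster point of $p_s$ along a sequence $s\to0^+$ that realizes $\limsup\beta(s)$. □

The next lemma is the main step. It uses only first derivatives.

**Lemma 2.2.** *Let $0$ be a local minimizer of $(P)$, let $v\in Z$, and let $t_k\to0^+$. Along a subsequence there are unit vectors $\lambda_k\to\lambda=(\lambda_0,\mu,\nu)\in\mathbb R\times E\times Y$ such that*

$$\langle\lambda_k,c-G(t_kv)\rangle\le t_k^3\qquad\text{for all }c\in C, \tag{4}$$

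$$A^*\lambda=0,\qquad\lambda_0\ge0,\qquad\langle\nu,y\rangle\le0\quad\text{for all }y\in D. \tag{5}$$

*If* (R) *holds, then $\lambda_0>0$.*

*Proof.* Let $t=t_k$ with $k$ large, and let $B$ be the closed ball with centre $x=tv$ and radius $t^{1/3}$. Put $e=(1,0,0)$ and

$$\varepsilon=t^{1/3}+\sup_{z,z'\in B}\|\nabla G(z)-\nabla G(z')\|.$$

Then $\varepsilon\to0$ as $k\to\infty$. The function

$$\Phi(z,c)=\|G(z)+t^3e-c\|+\varepsilon\|z-x\|$$

is continuous and coercive in $c$, so it has a minimizer $(\bar z,\bar c)$ on $B\times C$. The point $\bar z$ is interior to $B$, because $\Phi(x,0)=O(t)$, whereas $\Phi\ge t^{2/3}$ when $z$ is on the boundary of $B$.

The vector $b=G(\bar z)+t^3e-\bar c$ is nonzero. Otherwise $\bar z$ would be feasible with $f(\bar z)\le-t^3$, contrary to local minimality. So the norm is differentiable at $b$, with gradient $\lambda_k:=b/\|b\|$. Moving $\bar c$ towards $c\in C$, moving $\bar z$ in an arbitrary direction, and moving $\bar z$ towards $x$ give, respectively,

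$$\langle\lambda_k,c-\bar c\rangle\le0,\qquad\|\nabla G(\bar z)^*\lambda_k\|\le\varepsilon,\qquad\langle\lambda_k,\nabla G(\bar z)(x-\bar z)\rangle\ge\varepsilon\|x-\bar z\|. \tag{6}$$

As $\nabla G(\cdot)$ varies by at most $\varepsilon$ on $B$, the third inequality and the mean value theorem yield $\langle\lambda_k,G(x)-G(\bar z)\rangle\ge0$. Therefore

$$\langle\lambda_k,c\rangle\le\langle\lambda_k,\bar c\rangle=\langle\lambda_k,G(\bar z)+t^3e\rangle-\|b\|\le\langle\lambda_k,G(x)\rangle+t^3,$$

which is (4).

Pass to a subsequence with $\lambda_k\to\lambda$. In the limit, the second inequality in (6) gives $A^*\lambda=0$, and (4) gives $\langle\lambda,c\rangle\le0$ on $C$. This proves (5).

Finally, suppose that (R) holds and $\lambda_0=0$. Then $\nabla H^*\mu+\nabla F^*\nu=0$, so $\langle\nu,\cdot\rangle$ vanishes on $\nabla F(\ker\nabla H)$. It is nonpositive on $D$, hence nonnegative on all of $Y$ by (R). Thus $\nu=0$, and $\mu=0$ because $\nabla H$ is surjective. This contradicts $\|\lambda\|=1$. □

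## 3. Optimality Conditions for Mathematical Programming Problems

### 3.1. Second-Order Necessary Optimality Conditions

Our first theorem contains the corrected form of [17, Theorem 3.1].

**Theorem 3.1.** *Let $z_0$ be a local minimizer of $(P)$ at which* (S) *and* (R) *hold. Then:*

(a) *$\langle\nabla f,v\rangle\ge0$ for all $v\in K$.*

(b) *For every critical direction $v$,*

$$\langle\nabla f,u\rangle\ge0\qquad\text{for all }u\in U(v), \tag{7}$$

*and there is $z^*\in\partial_S^2f(z_0)(v)$ such that*

$$\langle\nabla f,w\rangle+\langle z^*,v\rangle\ge0\qquad\text{for all }w\in W(v). \tag{8}$$

*Proof.* Lemma 2.2, applied to any direction and any sequence, gives $\lambda$ satisfying (5) with $\lambda_0>0$. In particular,

$$\lambda_0\langle\nabla f,u\rangle=-\langle\nu,\nabla Fu\rangle\qquad\text{whenever }\nabla Hu=0. \tag{9}$$

Since $\langle\nu,\cdot\rangle$ is nonpositive on $D$, it is nonpositive on $T(D;0)$, and (a) follows.

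Let $v$ be critical. Then $\langle\nu,\nabla Fv\rangle=0$ by (9). Pairing $\nu$ with points $t_k\nabla Fv+\frac12t_kr_ky_k\in D$ shows that $\langle\nu,\cdot\rangle$ is nonpositive on $T''(D;0,\nabla Fv)$. So (9) gives (7).

For (8), take $z^*=z_+^*$ from Lemma 2.1, which depends only on $v$. Let $w\in W(v)$ and put $y=\nabla Fw+\nabla^2Fvv$. Since $Av=(0,0,\nabla Fv)$, the definition of $T^2$ provides $t_k\to0^+$ and $y_k\to y$ with

$$c_k:=t_kAv+\tfrac12t_k^2(0,0,y_k)\in C.$$

Apply Lemmas 2.1 and 2.2 to $v$ and this sequence, and let $\lambda$ now denote the resulting multiplier. Put $c=c_k$ in (4), divide by $t_k^2/2$ and use (3). In the limit, $\langle\lambda,q-(0,0,y)\rangle\ge0$. As $A^*\lambda=0$ and $w\in W(v)$, we obtain

$$0\le\langle\lambda,Aw+q-(0,0,y)\rangle=\lambda_0\big(\langle\nabla f,w\rangle+\alpha\big).$$

Since $\lambda_0>0$ and $\alpha\le\langle z^*,v\rangle$, this proves (8). □

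**Remark 3.2.** In [17, Theorem 3.1] it is also assumed that $T(D;F(z_0))=\operatorname{cone}(D-F(z_0))$, and (7), (8) are asserted only for $u,w\in v^\perp$. Neither restriction is needed above. Inequality (4) takes the place of Lemmas 2.3–2.5 and Corollary 2.6 of [17], and of the error bound and Lyusternik's theorem on which they rest.

### 3.2. Second-Order Sufficient Optimality Conditions

**Definition 3.3.** The feasible point $z_0$ is a *strict local minimizer of order* 2 for $(P)$ if there is $\rho>0$ such that $f(z)>f(z_0)+\rho\|z-z_0\|^2$ for all feasible $z\ne z_0$ near $z_0$.

Our second theorem contains the corrected form of [17, Theorem 3.4].

**Theorem 3.4.** *Let $z_0$ be a feasible point of $(P)$ at which* (S) *holds. Suppose that:*

(a) *$\langle\nabla f,v\rangle\ge0$ for all $v\in K$.*

(b) *For every critical direction $v\ne0$,*

$$\langle\nabla f,u\rangle>0\qquad\text{for all }u\in U(v)\cap v^\perp,\ u\ne0, \tag{10}$$

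$$\langle\nabla f,w\rangle+\langle z^*,v\rangle>0\qquad\text{for all }w\in W(v)\cap v^\perp,\ z^*\in\partial_S^2f(z_0)(v). \tag{11}$$

*Then $z_0$ is a strict local minimizer of order $2$ for $(P)$.*

*Proof.* Otherwise there are feasible points $z_k\to0$, $z_k\ne0$, with $f(z_k)\le\|z_k\|^2/k$. We may assume that $z_k/\|z_k\|\to v$. By (2), $G(z_k)/\|z_k\|\to Av$, so $v\in K$ and $\langle\nabla f,v\rangle\le0$. By (a), the unit vector $v$ is critical.

Write $z_k=t_kv+h_k$ with $h_k\perp v$. Then $t_k/\|z_k\|\to1$ and $h_k/t_k\to0$. Put $s_k=\|h_k\|+t_k^2/2$. Along a subsequence, (3) holds and

$$h_k/s_k\to u\in v^\perp,\qquad t_k^2/(2s_k)\to\theta\ge0,\qquad\|u\|+\theta=1.$$

By (2) and (3),

$$G(z_k)=G(t_kv)+Ah_k+o(\|h_k\|)=t_kAv+s_k\big(Au+\theta q+o(1)\big).$$

Since $z_k$ is feasible and $\|z_k\|^2/k=o(s_k)$, the three components give

$$
\begin{gathered}
\langle\nabla f,u\rangle+\theta\alpha\le0,\qquad\nabla Hu+\theta\nabla^2Hvv=0,\\
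t_k\nabla Fv+s_k\big(\nabla Fu+\theta\nabla^2Fvv+o(1)\big)\in D.
\end{gathered}\tag{12}
$$

If $\theta=0$, then $\|u\|=1$, and $r_k=2s_k/t_k$ satisfies $r_k\to0$ and $t_k/r_k\to0$. So (12) says that $u\in U(v)$ and $\langle\nabla f,u\rangle\le0$, contrary to (10).

If $\theta>0$, then $s_k=\frac12t_k^2(1/\theta+o(1))$. So (12) says that $w=u/\theta\in W(v)$ and $\langle\nabla f,w\rangle+\alpha\le0$. As $\langle z_-^*,v\rangle\le\alpha$, this contradicts (11). □

**Remark 3.5.** The regularity condition, the surjectivity of $\nabla H$ and the equality $T(D;F(z_0))=\operatorname{cone}(D-F(z_0))$, all assumed in [17, Theorem 3.4], are not used. The two cases are those of [15] and [10, Lemma 3.4]. Normalizing by $s_k$ lets one expansion serve for both, and the decomposition of $z_k$ makes the orthogonality automatic.

## 4. Examples and Application

### 4.1. Two Examples

We show that neither correction from the Introduction can be omitted. Let $Z=\mathbb R^2$ with points $(x,y)$, $z_0=0$, $E=\{0\}$, $Y=\mathbb R$ and $D=(-\infty,0]$.

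In every case below, $F(0)=0$, $\nabla F=(0,-1)$ and $\nabla f=(0,1)$. Hence the regularity assumptions of [17] hold, and $T(D;0)=\operatorname{cone}D$. The critical directions are $v=(v_1,0)$, and for them $K=U(v)=\mathbb R\times[0,\infty)$. So condition (a) and (10) hold as well.

**Example 4.1** (the parenthesis). Let $f=y$, so that $\partial_S^2f(0)(v)=\{0\}$.

If $F=x^2-y$, the origin is a minimizer. For $v=(1,0)$, the printed condition on $w$ is $-w_2\in T^2(D;0,-2)=\mathbb R$. It admits $w=(0,-1)\in v^\perp$, for which the inequality in (8) fails. Thus the printed necessary condition is false.

If $F=-x^2-y$ and $v_1\ne0$, the printed condition is $-w_2\in T^2(D;0,2v_1^2)=\emptyset$. The printed form of (11) then holds vacuously. Yet the points $(x,-x^2)$, $x\neq0$, are feasible and have $f<0$. Thus the printed sufficient condition is false.

**Example 4.2** (continuity of $\nabla F$). Let $\chi:\mathbb R\to\mathbb R$ be smooth, with compact support not containing $0$. Put

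$$F(x,y)=x^2-y+x^2\chi(y/x^2),$$

where the last term is $0$ for $x=0$. This term is smooth away from the origin. On each line through the origin, it vanishes near the origin together with its gradient. Hence $F$ is twice Gâteaux differentiable everywhere, $\nabla^2Fvv=2v_1^2$, and $W(v)=\{w:w_2\ge2v_1^2\}$ for critical $v$.

First choose $\chi\ge0$ with $\chi=1$ on $[1,2]$. Every feasible point has $y\ge2x^2$, so the origin minimizes $f=y-2x^2$. But for $v=(1,0)$ and $w=(0,2)$, the left side of (8) equals $2-4<0$.

Next choose $\chi$ with $\chi(-1)=-2$, and let $f=y$. Then (11) holds, but the points $(x,-x^2)$, $x\neq0$, are feasible and have $f<0$.

So even with the parenthesis corrected, both theorems fail if $F$ is merely twice Gâteaux differentiable.

### 4.2. Application to an Optimal Control Problem

Consider the discrete problem of [17, Section 4.2], with finite-dimensional states $x_k$ and controls $u_k$:

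$$\text{minimize }\ f=\sum_{k=0}^{N-1}f_k(x_k,u_k)+f_N(x_N)$$

subject to

$$x_0=a,\qquad x_{k+1}=\varphi_k(x_k,u_k),\qquad g_k(x_k,u_k)\le0\qquad(0\le k<N).$$

Suppose that, near an admissible process $z_0$, every $f_k$ is of class $C^{1,1}$ and every $\varphi_k$ and $g_k$ is twice Fréchet differentiable. Then (S) holds with

$$H=\big(x_0-a,\ (x_{k+1}-\varphi_k(x_k,u_k))_{k<N}\big),\qquad F=(g_k(x_k,u_k))_{k<N},\qquad D=(-\infty,0]^N.$$

Theorem 3.4 therefore applies without any constraint qualification.

The map $\nabla H$ is surjective, since its state block is triangular with identity diagonal. Suppose in addition that some $\hat z\in\ker\nabla H$ has $(\nabla F\hat z)_k<0$ for every active index $k$. For any $y\in\mathbb R^N$ and large $M$, we then have $M\nabla F\hat z-y\in\operatorname{cone}(D-F(z_0))$. Hence (R) holds, and Theorem 3.1 applies whenever $z_0$ is locally optimal.
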